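\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumerate}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiter\prn{(}{)}

\title{A short proof that a Hessian-free inequality\\
characterizes Lipschitz continuous Hessians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bo\c{t}, Dao, Liu, Louren\c{c}o and Marumo proved that a continuous map from a
Hilbert space into a reflexive Banach space has an $L$-Lipschitz Fr\'echet
derivative exactly when it satisfies a Jensen-type inequality with constant $L$.
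We give a short, self-contained proof, in which a single estimate for difference
quotients yields the existence, the linearity and the sharp Lipschitz constant of
the derivative. No convex analysis or duality is involved. The proof works for
every Banach target space and needs only the midpoint case of the inequality.
\end{abstract}

\section{Introduction}

Marumo and Takeda~\cite{MT24} designed an accelerated gradient method for
nonconvex minimization that benefits from a Lipschitz continuous Hessian without
knowing its Lipschitz constant. Their analysis uses the following estimate, in
which only gradients occur.

\begin{lemma}[Hessian-free inequality {\cite[Lemma~3.1]{MT24}}]\label{lem:MT}
If $f\colon\R^d\to\R$ has an $L$-Lipschitz continuous Hessian, then every convex
combination $\sum_{i=1}^n\lambda_i x_i$ of points of $\R^d$ satisfies
\[
  \norm*{\nabla f\prn*{\sum_{i=1}^n\lambda_i x_i}-\sum_{i=1}^n\lambda_i\nabla f(x_i)}
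  \le \frac L2\sum_{1\le i<j\le n}\lambda_i\lambda_j\norm{x_i-x_j}^2 .
\]
\end{lemma}

Bo\c{t} et al.~\cite[Theorem~1]{BDLLM25} established the converse, with
$\nabla f$ replaced by any continuous map $F$ from a Hilbert space $X$ into a
reflexive Banach space $Y$. Their proof, the only one of this theorem that we
know of, has two stages. First, an enhanced Baillon--Haddad theorem~\cite{BC10}
is applied to the convex functions $\frac L2\norm{\cdot}^2+y^*\circ F$, where
$y^*$ runs over the unit ball of $Y^*$. The resulting scalar derivatives are then
assembled into a derivative of $F$ by means of reflexivity and the Hahn--Banach
theorem. This suggests a question:
\begin{quote}
Can the derivative of $F$ and its exact Lipschitz constant be read off directly
from the inequality?
\end{quote}
We show that they can. Both stages are replaced by one observation: the two
diagonals of a parallelogram have the same midpoint.

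All spaces below are real, and $\cB(X,Y)$ stands for the bounded linear operators
from $X$ to $Y$, equipped with the operator norm.

\begin{theorem}\label{thm:main}
Let $F$ be a continuous map from a Hilbert space $X$ into a Banach space $Y$.
For every $L>0$, the following conditions are equivalent.
\begin{enumerate}[$(i)$]
  \item $F$ has a Fr\'echet derivative $F'\colon X\to\cB(X,Y)$, and
  \[
    \norm{F'(x)-F'(y)}\le L\norm{x-y}\quad\forall x,y\in X.
  \]
  \item Every convex combination $\sum_{i=1}^n\lambda_i x_i$ of points of $X$
  satisfies
  \begin{equation}\label{eq:jensen}
    \norm*{F\prn*{\sum_{i=1}^n\lambda_i x_i}-\sum_{i=1}^n\lambda_i F(x_i)}
    \le \frac L2\sum_{1\le i<j\le n}\lambda_i\lambda_j\norm{x_i-x_j}^2 .
  \end{equation}
  \item $F$ satisfies the midpoint inequality
  \begin{equation}\label{eq:mid}
    \norm*{F(x)+F(y)-2F\prn*{\frac{x+y}{2}}}\le\frac L4\norm{x-y}^2
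    \quad\forall x,y\in X.
  \end{equation}
\end{enumerate}
\end{theorem}

The theorem of~\cite{BDLLM25} is the equivalence $(i)\iff(ii)$ for reflexive $Y$.
The substance lies in $(iii)\implies(i)$, but we prove every implication, and none
of the results cited in this introduction is used.

Several ingredients have a history. The dyadic limit that produces the derivative
is the method of Hyers~\cite{Hy41} and Rassias~\cite{Ra78} for approximately
additive maps, in the form used by Gajda~\cite{Ga91}. Obtaining the sharp constant
from the parallelogram law is an idea found in Berger et
al.~\cite[Theorem~4.1]{BAJN20} and in Wachsmuth and
Wachsmuth~\cite[Lemma~2.1]{WW22}. These authors consider scalar functions already
known to be differentiable, and reach the analogue of \eqref{eq:lip} below by
adding four Taylor remainders. That small second differences force smoothness is
classical; see~\cite{Za18,KZ22} and the references there. Differentiability
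without reflexivity is also available from the theory of delta-convex mappings of
Vesel\'y and Zaj\'i\v{c}ek~\cite{VZ89}, in whose language $(ii)$ says that
$\frac L2\norm{\cdot}^2$ controls $F$. The contribution of this note is to obtain
the whole converse, with the sharp constant, from the single
estimate~\eqref{eq:key}.

For $F=\nabla f$, Theorem~\ref{thm:main} gives the following converse of
Lemma~\ref{lem:MT}.

\begin{corollary}\label{cor:hess}
A continuously differentiable real function on a Hilbert space has an
$L$-Lipschitz continuous Hessian whenever its gradient satisfies \eqref{eq:mid}.
\end{corollary}

\section{Proof of the Theorem}

For $x,h\in X$ and a positive integer $m$, consider the difference quotient
\[
  Q_m(x,h)\coloneqq m\prn*{F\prn*{x+\tfrac hm}-F(x)}.
\]
The next lemma says at once that $Q_m$ is almost additive in $h$ and that it
varies slowly with $x$.

\begin{lemma}\label{lem:key}
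If $F$ satisfies \eqref{eq:mid}, then for all $x,u,v\in X$ and all $m\ge1$,
\begin{equation}\label{eq:key}
\begin{aligned}
  \norm{Q_m(x,u+v)-Q_m(x,u)-Q_m(x,v)}
  &=\norm*{Q_m\prn*{x+\tfrac um,v}-Q_m(x,v)}\\
  &\le\frac{L}{2m}\prn*{\norm u^2+\norm v^2}.
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
The vectors inside the first two norms are both equal to $m$ times
\[
  \Bigl[F(x)+F\prn*{x+\tfrac{u+v}{m}}\Bigr]
  -\Bigl[F\prn*{x+\tfrac um}+F\prn*{x+\tfrac vm}\Bigr].
\]
By \eqref{eq:mid}, the two brackets differ from $2F\prn*{x+\frac{u+v}{2m}}$ by at
most $\frac{L}{4m^2}\norm{u+v}^2$ and $\frac{L}{4m^2}\norm{u-v}^2$, respectively.
By the parallelogram law, these bounds add up to
$\frac{L}{2m^2}(\norm u^2+\norm v^2)$.
\end{proof}

\begin{proof}[Proof of $(iii)\implies(i)$ in Theorem~\ref{thm:main}]
We fix $x\in X$ and use \eqref{eq:key} three times. Limits in $m$ are taken along
$m=1,2,4,8,\dots$.

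\paragraph{(1) Convergence of the quotients.}
Since $2Q_m(x,h/2)=Q_{2m}(x,h)$, the choice $u=v=h/2$ in \eqref{eq:key} gives
$\norm{Q_m(x,h)-Q_{2m}(x,h)}\le\frac{L}{4m}\norm h^2$. Over $m=1,2,4,\dots$ these
bounds sum to $\frac L2\norm h^2$. As $Y$ is complete,
$A_x(h)\coloneqq\lim_m Q_m(x,h)$ exists, and
\begin{equation}\label{eq:taylor}
  \norm{F(x+h)-F(x)-A_x(h)}=\norm{Q_1(x,h)-A_x(h)}\le\frac L2\norm h^2
  \quad\forall h\in X.
\end{equation}

\paragraph{(2) Linearity of the limit.}
Letting $m\to\infty$ in \eqref{eq:key} shows that $A_x$ is additive, hence
$\mathbb{Q}$-linear. By \eqref{eq:taylor} and the continuity of $F$, it is
continuous at $0$, hence everywhere. Thus $A_x\in\cB(X,Y)$, and \eqref{eq:taylor}
shows that $A_x$ is the Fr\'echet derivative $F'(x)$.

\paragraph{(3) The Lipschitz constant.}
Go from $x$ to $x+u$ in $m$ steps equal to $u/m$. By \eqref{eq:key}, each step
changes $Q_m(\cdot,v)$ by at most $\frac{L}{2m}(\norm u^2+\norm v^2)$. Adding the
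$m$ changes and letting $m\to\infty$, we get
\begin{equation}\label{eq:lip}
  \norm{F'(x+u)v-F'(x)v}\le\frac L2\prn*{\norm u^2+\norm v^2}
  \quad\forall u,v\in X.
\end{equation}
For every $v$ with $\norm v=\norm u$, the right-hand side is $L\norm u\norm v$.
Hence $\norm{F'(x+u)-F'(x)}\le L\norm u$.
\end{proof}

Two routine implications close the cycle.

\begin{proof}[Proof of $(i)\implies(ii)\implies(iii)$ in Theorem~\ref{thm:main}]
Assume $(i)$. Put $\bar x\coloneqq\sum_i\lambda_ix_i$,
$z_i(t)\coloneqq\bar x+t(x_i-\bar x)$ and
$\varphi(t)\coloneqq\sum_i\lambda_iF(z_i(t))$, so that the left-hand side of
\eqref{eq:jensen} is $\norm{\varphi(0)-\varphi(1)}$. Since
$x_i-\bar x=\sum_j\lambda_j(x_i-x_j)$, we have
\[
  \varphi'(t)=\sum_{i,j}\lambda_i\lambda_jF'(z_i(t))(x_i-x_j)
  =\sum_{i<j}\lambda_i\lambda_j\prn[\big]{F'(z_i(t))-F'(z_j(t))}(x_i-x_j).
\]
As $z_i(t)-z_j(t)=t(x_i-x_j)$, it follows that
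$\norm{\varphi'(t)}\le Lt\sum_{i<j}\lambda_i\lambda_j\norm{x_i-x_j}^2$ on $[0,1]$.
Integration gives $(ii)$. Finally, $(iii)$ is the case $n=2$,
$\lambda_1=\lambda_2=\frac12$ of $(ii)$, multiplied by $2$.
\end{proof}

\section{Final remarks}

Bo\c{t} et al.~\cite[Section~3]{BDLLM25} ask about more general spaces. Our proof
uses the Hilbert structure only in the last sentence of the proof of
Lemma~\ref{lem:key}. In any normed space $X$ we have
$\norm{u+v}^2+\norm{u-v}^2\le4(\norm u^2+\norm v^2)$, so $(iii)$ implies $(i)$ with
$2L$ in place of $L$, while $(i)\implies(ii)\implies(iii)$ is unchanged. The
factor $2$ is optimal even under $(ii)$. To see this, take the function
$F(s,t)=\frac12(s^2-t^2)$ on $(\R^2,\norm{\cdot}_\infty)$, as in
\cite[Example~5.1]{BAJN20} and \cite[Example~2.2]{WW22}. Like every quadratic
form, it satisfies
\[
  \sum_i\lambda_iF(x_i)-F\prn[\Big]{\sum_i\lambda_ix_i}
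  =\sum_{i<j}\lambda_i\lambda_jF(x_i-x_j).
\]
Since $\abs{F(h)}\le\frac12\norm h_\infty^2$, condition $(ii)$ holds with $L=1$.
However, $F'(1,1)-F'(0,0)$ maps the unit vector $(1,-1)$ to $2$.

The continuity of $F$ is used only in part~(2). Local boundedness would do there,
because an additive map that is bounded near $0$ is continuous. As a result,
Corollary~\ref{cor:hess} holds for every Fr\'echet differentiable $f$, which is the
setting of \cite[Corollary~1]{BDLLM25}. Indeed, the mean value theorem for
$t\mapsto f(x+th)-f(x-th)$, combined with \eqref{eq:mid} for $\nabla f$, gives
\[
  2\abs{\langle\nabla f(x),h\rangle}\le\abs{f(x+h)-f(x-h)}+L\norm h^3,
\]
so $\nabla f$ inherits local boundedness from $f$.

\end{document}
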